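\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbb{S}}
\allowdisplaybreaks

\begin{document}
\title{Constant-Factor Scheduling for Age of Information in Periodic Multi-Class Queues with Intermittent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sources that share a server over intermittent links compete for short contact windows, and one packet caught by an outage can block all of them. We ask which Age of Information (AoI) trajectories any scheduler can achieve in such a system. There are $N$ classes with Poisson arrivals and latest-only buffers, and one non-preemptive server that may idle. Arrival and link rates are known, bounded, periodic and class-dependent. Packet sizes have bounded hazard rate and finite variance, which includes the exponential case. Our main result is that every adaptive scheduler is matched within universal constants, for all classes at once, by a policy in which each class attempts to transmit at the rings of its own Poisson clock. The factor is $33$ for time-average AoI and $11$ for mean AoI at the worst phase. Moreover, any achievable periodic requirement on mean AoI that never falls faster than slope $\eta<1/10$ is met at every instant within a factor $11/(1-10\eta)$. The clock rates solve a linear program whose size is polynomial in $N$, the period and the largest age allowed, both measured in service times, and the ratio of that age to the period. For shifted exponential sizes, we show that unless $\mathrm{P}=\mathrm{NP}$ there is no approximation scheme, and the factor for trajectories must grow at least linearly with the slope.
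\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A monitor served by satellites or mobile relays hears each source only during contact windows, which are often periodic and known in advance. The Age of Information (AoI), the time since the newest delivered update was generated \cite{kaul,survey}, then rises and falls with the contact schedule. A designer has to control a \textit{trajectory} for each source.

Karasakal, Li, and Uysal \cite{source} model this situation by a non-preemptive server with one latest-only buffer per class and periodic, class-dependent rates. They evaluate strict priority through a linear differential equation in $(2N+2)(1+N2^N)$ unknowns. They find that low-priority freshness depends on the service left over by the other classes, and they argue that design should take the whole trajectory into account. This leaves the design question open: \textit{which trajectories can be achieved, and by what scheduler?} Strict priority is not a general answer, since one sufficiently active class can starve every class below it \cite[Theorem 3]{xu}.

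Two features make the question hard. First, capacity at one phase cannot be exchanged for capacity at another, so the usual single utilization constraint says little. Second, a packet that is still in service when its link fails holds the server while the windows of other classes pass. Missed opportunities are therefore correlated, and the area under the age curve is quadratic in the length of a run of misses.

\subsection{Related Work}
Constant-factor guarantees are known for \textit{constant} rates. Kadota and Modiano \cite{kadota} obtain a factor $4$ in slotted networks with random arrivals. The closest result to ours is that of Saurav \cite{saurav}, who obtains a factor $3$ for every source simultaneously with Poisson arrivals and general non-preemptive transmission times. In that special case his constant is much better than ours. Saurav and Vaze \cite{sauravvaze} allow general inter-generation times, with a ratio that depends on their variance. Recent work treats index policies for heterogeneous updates \cite{mukherjee} and several access points \cite{rajagopalan}. These results concern long-run averages in time-invariant systems.

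For non-stationary channels, the emphasis has been on slotted models with unknown channels. Banerjee, Bhattacharjee, and Sinha \cite{banerjee} prove that every online policy loses a factor $\Omega(N)$ against an adversary, and Wang \textit{et al.} \cite{wang} study regret. We know of no earlier constant-factor guarantee for non-preemptive service with time-varying, class-dependent rates, and of none for mean AoI trajectories.

Several of our ingredients are borrowed. Turning a convex relaxation into a randomized schedule is standard in broadcast scheduling \cite{barnoy}, where Kenyon and Schabanel \cite{kenyon} also account for the delay that long messages impose on others. Per-instant capacity constraints and their rounding appear in interval selection \cite{chuzhoy}, and our hardness proof follows the pattern of Spieksma's for that problem \cite{spieksma}. Exponential access clocks have been optimized for AoI at constant rates \cite{maatouk}. The new steps are a relaxation that holds phase by phase, and two ways of controlling correlated blocking, one pointwise in time and one on average.

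\subsection{Contributions}
For the model of Section~\ref{sec:model}, which contains that of \cite{source} and lets the scheduler idle, we prove the following.
\begin{enumerate}
\item \textbf{Universal approximation.} Every adaptive policy is matched, class by class, by a policy that observes no ages and no other class's buffer. The factor is $33$ on average. Along the trajectory it is $11/(1-10\eta)$, after the trajectory's descents are limited to slope $\eta<1/10$. The constants do not depend on $N$, the rates, or the outage pattern.
\item \textbf{Design without the joint state space.} For requirements with descent slope below $1/10$, one linear program either certifies that no policy meets them or returns a policy that meets them within the factor above. Its size is polynomial in $N$ and pseudo-polynomial in the rates and requirements.
\item \textbf{Limits of efficient design.} For shifted exponential sizes, neither the constant factor nor a restriction on the slope can be dispensed with unless $\mathrm{P}=\mathrm{NP}$.
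\item \textbf{Interference networks.} The approximation extends to conflict graphs. The factors grow, and the permitted slope shrinks, in proportion to the local independence number.
\end{enumerate}

\section{Model and Formulation}\label{sec:model}
\subsection{System Model}
One server is shared by $N$ classes. The system starts empty at time $0$.
\begin{itemize}
\item \textbf{Arrivals and Buffers:} Class $i$ generates packets by an independent Poisson process of rate $\lambda_i(t)$. Its buffer keeps the newest packet and is emptied when that packet enters service.
\item \textbf{Links:} A class-$i$ packet in service is transmitted at rate $\mu_i(t)\in[0,R]$ until its size is exhausted. It cannot be preempted, even when $\mu_i(t)=0$.
\item \textbf{Periodicity:} The functions $\lambda_i,\mu_i$ are known, measurable, bounded and $T$-periodic, with positive integrals over a period.
\item \textbf{Packet Sizes:} Sizes are independent of each other and of the arrivals. In class $i$ they have finite variance and a survival function $S_i$ with $S_i(0)=1$ and $S_i(w+v)\ge e^{-v}S_i(w)$ for $w,v\ge0$. Any law with bounded hazard rate satisfies this after a change of units. The choice $S_i(w)=e^{-w}$ gives the service process of \cite{source}.
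\item \textbf{Admissible Policies:} Whenever the server is free, a policy may start any waiting packet or stay idle. It may use the entire history, independent randomness, and even all future arrival times. It learns about a packet's size only by transmitting it.
\end{itemize}
A class-$i$ transmission started at $s$ is still in progress at $t\ge s$ with probability $g_i(s,t)\triangleq S_i\bigl(\int_s^t\mu_i\bigr)$. This is nondecreasing in $s$ and nonincreasing in $t$, and
\begin{equation}\label{eq:g}
g_i(s,t)\le e^{R(t'-t)}g_i(s',t')\qquad\text{for } s\le s'\le t',\quad s\le t\le t'.
\end{equation}

\subsection{Age of Information}
Let $\Delta_i(t)$ be $t$ minus the generation time of the newest class-$i$ packet delivered by time $t$, with $\Delta_i(t)=t$ before the first delivery. Under a policy $\pi$ we use the following quantities.
\begin{itemize}
\item \textbf{Mean AoI:} $\bar\Delta_i^\pi(t)\triangleq\E[\Delta_i(t)]$.
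\item \textbf{Long-Run Trajectory:} $a_i^\pi(t)\triangleq\limsup_{n}\frac1n\sum_{m=0}^{n-1}\bar\Delta^\pi_i(t+mT)$, regarded as a $T$-periodic function on $\mathbb{R}$. It equals the periodic steady state when one exists.
\item \textbf{Time Averages:} $J_w(\pi)\triangleq\limsup_{\theta\to\infty}\frac1\theta\int_0^\theta\sum_iw_i\bar\Delta^\pi_i(t)\,dt$ for weights $w_i\ge0$. We write $A_i^\pi$ for the same limit with class $i$ alone and unit weight.
\end{itemize}
The average of a periodic function $y$ over a period is $\av{y}$. A function $r$ has \textit{descent rate at most $\eta$} if $r(s)\le r(t)+\eta(t-s)$ for all $s\le t$. The smallest such function above $y$ is the \textit{envelope}
\begin{equation}
y^{[\eta]}(t)\triangleq\sup_{s\le t}\bigl\{y(s)-\eta(t-s)\bigr\}.
\end{equation}

\subsection{Clock Policies}
In a \textit{clock policy}, each class has an independent Poisson clock with a deterministic $T$-periodic rate. When the clock of class $i$ rings, the class starts a transmission if the server is free and its buffer is occupied. Otherwise the ring is ignored. A class needs only the time, its own buffer, and carrier sensing.

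\subsection{A Phase-by-Phase Relaxation}
Let $K=\lceil1000RT\rceil$, $\delta=T/K$, $t_k=k\delta$ and $I_k=[t_k,t_{k+1})$, so that $R\delta\le0.001$. Write $g_i[k,l]=g_i(t_k,t_l)$. The mean time since the last class-$i$ arrival is
\[
z_i(t)\triangleq\int_{-\infty}^t\exp\Bigl(-\int_s^t\lambda_i\Bigr)ds .
\]
Our variables are $\xi_{i,k}\in[0,\infty)$ and $\ell_{i,k}\in(0,\infty]$, both $K$-periodic in $k\in\mathbb{Z}$. They stand for the expected number of class-$i$ starts in $I_k$ and the mean AoI at $t_k$. The pair $(\xi,\ell)$ is \textit{feasible} if, for all $i$ and $l$,
\begin{align}
1&\ge\sum_j\sum_{k<l}\xi_{j,k}\,g_j[k,l],\label{eq:load}\\
\ell_{i,l}&\ge\delta\sum_j\sum_{k<l}(l-k-1)\,\xi_{j,k}\,g_j[k,l],\label{eq:block}\\
\ell_{i,l}&\ge\delta\sum_{m<l}\Bigl(1-\sum_{k=m}^{l-1}\xi_{i,k}\bigl(1-g_i[k,l]\bigr)\Bigr)_+,\label{eq:access}\\
\ell_{i,l}&\ge\max\{z_i(t_l),1/R\}.\label{eq:source}
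\end{align}
Constraint \eqref{eq:load} says that at most one packet is in service. Constraint \eqref{eq:block} says that every class is at least as old as the transmission in progress, and it is what penalizes a start shortly before an outage. Constraint \eqref{eq:access} says that a small age requires a recent completed transmission. We put $\ell_i(t)=\ell_{i,l}$ for $t\in I_l$.

The \textit{clock policy of $\xi$} gives class $i$ the clock rate $\alpha x_i(t)$, where
\begin{equation}\label{eq:clock}
\alpha=\tfrac13,\qquad x_i(t)=\xi_{i,k+1}/\delta\quad\text{for }t\in I_k .
\end{equation}

\section{Main Results}
\subsection{Approximation of Every Policy}
\begin{theorem}[Universal Approximation]\label{thm:main}
For every admissible policy $\pi$ there is a clock policy $\pi'$ with the following two properties for all classes $i$.

\textbf{(i) Trajectories:} For every $\eta\in[0,1/10)$ and every $t\ge0$,
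\begin{equation}
\bar\Delta_i^{\pi'}(t)\le\frac{11}{1-10\eta}\,(a_i^\pi)^{[\eta]}(t).
\end{equation}
In particular, $\sup_t\bar\Delta_i^{\pi'}(t)\le11\sup_ta_i^\pi(t)$.

\textbf{(ii) Time averages:} $A_i^{\pi'}\le33A_i^\pi$.
\end{theorem}

The theorem combines a converse with an achievability result.

\begin{proposition}[Converse]\label{prop:conv}
For every admissible $\pi$ there is a feasible $(\xi,\ell)$ such that, for all $i,l,t$ and all weights $w$,
\[
\ell_{i,l}\le a_i^\pi(t_l),\qquad \ell_i(t)\le e^{0.001}a_i^\pi(t),\qquad \sum_iw_i\av{\ell_i}\le e^{0.001}J_w(\pi).
\]
\end{proposition}

\begin{proposition}[Achievability]\label{prop:ach}
Let $(\xi,\ell)$ be feasible and let $\pi'$ be the clock policy of $\xi$. For each class $i$:
\begin{enumerate}
\item[(i)] if $r$ has descent rate at most $\eta\in[0,1/10)$ and $\ell_i\le e^{0.001}r$, then $\bar\Delta^{\pi'}_i(t)\le11r(t)/(1-10\eta)$ for all $t\ge0$;
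\item[(ii)] $A_i^{\pi'}\le32.6\av{\ell_i}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Propositions~\ref{prop:conv} and~\ref{prop:ach}]
See Appendix~\ref{app:main}.
\end{proof}

Thus, up to constants, the $N$ classes interact only through two scalar functions of the phase: the probability that the server is busy, and the mean elapsed time of the transmission in progress. Neither the joint buffer state nor the current ages are needed. The envelope in part (i) also has a bounded cost in the following sense, which requires no assumption on slopes.

\begin{corollary}[Time Above a Threshold]\label{cor:level}
In Theorem~\ref{thm:main}, for every $i$ and $h\ge0$, the fraction of phases at which $a_i^{\pi'}>22h$ is at most $21$ times the fraction at which $a_i^\pi>h$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Limits of Efficient Design}
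\begin{theorem}[Hardness]\label{thm:hard}
Consider instances with piecewise constant rates in which each size is a common constant plus a unit exponential variable, and all numerical data are polynomially bounded in $N$. There is an absolute constant $\zeta>0$ for which the following problems are NP-hard:
\begin{enumerate}
\item[(i)] approximating $\inf_\pi J_w(\pi)$ within a factor $1+\zeta/2$, even for equal weights;
\item[(ii)] for any fixed integer $\eta>1/\zeta$, given a piecewise linear periodic $r$ with descent rate at most $\eta$, distinguishing the case where some policy has $a_i^\pi\le r$ for all $i$ from the case where no policy has $a_i^\pi\le\zeta\eta\,r$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Part (ii) explains the envelope in Theorem~\ref{thm:main}. A requirement that drops abruptly acts as a deadline, and no efficient method can handle all deadlines within a constant factor unless $\mathrm{P}=\mathrm{NP}$.

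\subsection{Networks with Interference}
Now give each class its own transmitter, and forbid classes that are adjacent in a conflict graph from transmitting together. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $d$ be the largest size of an independent set contained in some $\mathcal N_i$. A ring of class $i$ is used only if no class in $\mathcal N_i$ is transmitting. The single server is the complete graph, with $d=1$.

\begin{corollary}[Conflict Graphs]\label{cor:graph}
Theorem~\ref{thm:main} holds with the factors $11d/(1-10d\eta)$, for $0\le\eta<1/(10d)$, and $33d$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Numerical Solution}
The clock rates can be found without knowing the policy they are to match.

\begin{theorem}[Design by Linear Programming]\label{thm:lp}
For $D>0$, the feasible pairs with all $\ell_{i,l}\le D$ are described by a linear program with $O\bigl(NK^2(1+D/T)\bigr)$ variables and constraints.
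\begin{enumerate}
\item[(i)] Let $r_1,\ldots,r_N\le D$ be $T$-periodic with descent rate at most $\eta\in[0,1/10)$, and add the constraints $\ell_{i,l}\le r_i(t_l)$. If the program is infeasible, no admissible policy has $a_i^\pi\le r_i$ for all $i$. Otherwise, the clock policy of any solution has $\bar\Delta_i(t)\le11r_i(t)/(1-10\eta)$ for all $i$ and $t\ge0$.
\item[(ii)] Let all $w_i>0$, put $J^\star=\inf_\pi J_w(\pi)$, and suppose $D\ge T+J^\star/\min_iw_i$. Then minimizing $\sum_iw_i\av{\ell_i}$ gives a clock policy with $J_w\le33J^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

The coefficients of the program are values of $z_i$ and $g_i$ and weighted sums of $g_i$ over periods. For exponential sizes these sums are geometric series or their derivatives. The size is linear in $N$ for fixed $K$ and $D/T$, but it grows with $RT$ itself and not with its logarithm.

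\section{Conclusion}
In a periodic non-preemptive system with known rates, one linear program describes the achievable time-average ages and the achievable slowly descending trajectories up to universal constants. Independent access clocks attain this description. We do not claim that the constants are tight. It remains open whether a constant factor is possible for each fixed descent rate $\eta\ge1/10$, and whether Theorem~\ref{thm:hard} holds for purely exponential sizes.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $(\xi,\ell)$ from Proposition~\ref{prop:conv}. Part (i) of the theorem is Proposition~\ref{prop:ach}(i) with $r=(a_i^\pi)^{[\eta]}$. Part (ii) follows from Proposition~\ref{prop:ach}(ii), since $32.6e^{0.001}<33$. Subsection A proves Proposition~\ref{prop:conv}, and Subsections B--F prove Proposition~\ref{prop:ach}.

\subsection{The Converse}
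Let $y_{j,k}$ be the expected number of class-$j$ starts in $I_k$ under $\pi$, for $k\ge0$. A size is independent of the decision to start the packet. Hence a transmission started in $I_k$ is in progress at $t_l$, $l>k$, with conditional probability at least $g_j[k,l]$. We obtain three inequalities.

First, at most one transmission is in progress, so
\[
1\ge\sum_j\sum_{0\le k<l}y_{j,k}\,g_j[k,l].
\]
In particular $y_{j,k}\le e^{R\delta}$.

Second, if a transmission started at $\sigma$ is in progress at $t_l$, nothing has been delivered in $(\sigma,t_l]$. Then $\Delta_i(t_l)\ge t_l-\sigma$ for every $i$, so
\[
\bar\Delta^\pi_i(t_l)\ge\delta\sum_j\sum_{0\le k<l}(l-k-1)\,y_{j,k}\,g_j[k,l].
\]

Third, $\Delta_i(t_l)<t_l-t_m$ requires a class-$i$ transmission that starts in $[t_m,t_l)$ and ends by $t_l$. By Markov's inequality,
\[
\bar\Delta^\pi_i(t_l)\ge\delta\sum_{0\le m<l}\Pr\{\Delta_i(t_l)\ge t_l-t_m\}
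\ge\delta\sum_{0\le m<l}\Bigl(1-\sum_{k=m}^{l-1}y_{i,k}(1-g_i[k,l])\Bigr)_+ .
\]

In addition, given the history at time $s$, no delivery occurs in $(s,t]$ with probability at least $e^{-R(t-s)}$. This follows from the assumption on $S_j$, applied to the current or the next transmission. Consequently
\begin{equation}\label{eq:slow}
\bar\Delta_i^\pi(t)\ge e^{-R(t-s)}\bar\Delta_i^\pi(s),\qquad \bar\Delta_i^\pi(t)\ge\int_0^te^{-Rv}dv .
\end{equation}
The age is also at least the time since the last arrival, so $\bar\Delta_i^\pi(t)\ge\int_0^t\exp(-\int_s^t\lambda_i)\,ds$.

Choose a sequence of integers $n\to\infty$ along which, for all $i$ and $0\le k<K$,
\[
\frac1n\sum_{q<n}y_{i,k+qK}\to\xi_{i,k},\qquad \frac1n\sum_{q<n}\bar\Delta_i^\pi(t_{k+qK})\to\ell_{i,k}\in[0,\infty].
\]
Extend both limits periodically. In the three inequalities keep only the indices within a fixed distance $M$ of $l$, replace $l$ by $l+qK$, and average over $q$. The coefficients are periodic, the $y_{j,k}$ are bounded, and $(\cdot)_+$ is convex. Letting $n\to\infty$ and then $M\to\infty$ gives \eqref{eq:load}--\eqref{eq:access}. The two integral bounds give \eqref{eq:source}.

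By construction $\ell_{i,l}\le a_i^\pi(t_l)$. By \eqref{eq:slow}, $\bar\Delta_i^\pi(t)\ge e^{-0.001}\bar\Delta_i^\pi(t_l)$ on $I_l$. Averaging this over periods, or integrating it over time, gives the other two claims of Proposition~\ref{prop:conv}. \hfill$\square$

\subsection{Potential Jobs}
From now on $(\xi,\ell)$ is feasible and the clock policy of $\xi$ is used. Fix a class $i$. If $\ell_i$ is not finite everywhere, both claims are trivial, because a periodic function lies below a finite $r$ of bounded descent rate only if it is bounded. So assume that $\ell_i$ is finite. By \eqref{eq:access}, $x_i$ is then not identically zero. Define
\begin{align*}
\rho(t)&=\sum_j\int_{-\infty}^tx_j(s)g_j(s,t)\,ds,&
b(t)&=\sum_jb_j(t),\quad b_j(t)=\int_{-\infty}^t(t-s)x_j(s)g_j(s,t)\,ds,\\
X(s,t)&=\int_s^tx_i(v)\bigl(1-g_i(v,t)\bigr)dv,&
f(t)&=\int_{-\infty}^t\bigl(1-X(s,t)\bigr)_+ds .
\end{align*}

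\begin{lemma}[Removing the Grid]\label{lem:grid}
For all $t$, $\rho(t)\le1.005$ and $\max\{z_i(t),b(t),f(t)\}\le1.004\,\ell_i(t)$.
\end{lemma}
\begin{proof}
Let $t\in I_l$. By \eqref{eq:clock}, $x_j$ has mass $\xi_{j,k}$ on $I_{k-1}$. For $s\in I_{k-1}$ with $s\le t$, \eqref{eq:g} gives $g_j(s,t)\le e^{2R\delta}g_j[k,l+2]$. So \eqref{eq:load} at $l+2$ bounds $\rho(t)$.

For such $s$ we have $t-s\le(l-k-1)_+\delta+3\delta$, and $g_j(s,t)\le g_j[k,l]$ if $k<l$. Thus \eqref{eq:block} gives $b(t)\le\ell_{i,l}+3\delta\rho(t)$.

For $m<l$ and $s\in I_{m-2}$, we have $X(s,t)\ge\sum_{k=m}^{l-1}\xi_{i,k}(1-g_i[k,l])$. The remaining values $s\in[t_{l-2},t]$ contribute at most $3\delta$ to $f(t)$. Thus \eqref{eq:access} gives $f(t)\le\ell_{i,l}+3\delta$.

Finally, $z_i(t)\le z_i(t_l)+\delta$, and $\delta\le0.001/R\le0.001\,\ell_{i,l}$ by \eqref{eq:source}.
\end{proof}

Extend the clocks and the arrivals to the whole line. Give every ring $\sigma$ of every class an independent size, and let $e$ be the time at which its transmission would end. We call $(\sigma,e)$ a \textit{job}, whether or not the ring is used. The jobs form a Poisson process on the space of \textit{locations} (class, start, end), independent of the arrivals. Every actual transmission is a job. Almost surely, no start coincides with another start, an end, or an arrival.

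A job \textit{covers} $t$ if $\sigma<t<e$. The number of jobs covering $t$ is Poisson with mean
\[
\alpha\rho(t)\le\nu\triangleq0.335,
\]
and the expected sum of $t-\sigma$ over the class-$j$ jobs covering $t$ is $\alpha b_j(t)$.

Let $Z(t)$ be the last class-$i$ arrival up to time $t$, so that $\E[t-Z(t)]=z_i(t)$. Call a class-$i$ job \textit{clean} if no job covers its start. Then, for $t\ge0$,
\begin{equation}\label{eq:clean}
\Delta_i(t)\le t-Z(\sigma)\qquad\text{for every clean job }(\sigma,e)\text{ with }e\le t .
\end{equation}
Indeed, this is trivial if $Z(\sigma)\le0$. Otherwise the server is free at $\sigma$. The packet generated at $Z(\sigma)$ has then either been delivered already or is transmitted during $(\sigma,e)$.

\subsection{The Trajectory Bound}
We prove Proposition~\ref{prop:ach}(i). Fix $t$, and put $\kappa=1.006$ and $H(u)=r(t)+\eta(t-u)$. By Lemma~\ref{lem:grid} and the assumptions on $r$,
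\begin{equation}\label{eq:H}
\max\{z_i(u),b(u),f(u)\}\le\kappa H(u)\qquad\text{for }u\le t .
\end{equation}
We search backward for a clean job, inspecting the Poisson process of jobs a piece at a time. The search has a position $u$, initially $t$. One round consists of the following steps.
\begin{enumerate}
\item Draw an independent uniform $V\in(0,1)$, and let $s$ be the largest point with $X(s,u)=V$. It exists because $X(\cdot,u)$ is continuous and tends to infinity at $-\infty$.
\item Scan the class-$i$ locations with end at most $u$, in decreasing order of start from $u$ down to $s$, and stop at the first job. If there is none, move $u$ to $s$ and end the round.
\item Otherwise let $\sigma$ be the start of that job, and inspect all locations that cover $\sigma$. If they contain no job, move $u$ to $\sigma$ and terminate. If they do, move $u$ to the earliest start among those jobs.
\end{enumerate}
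Two properties hold at the beginning of every round:
\begin{itemize}
\item[(a)] no class-$i$ location with end at most $u$ has been inspected;
\item[(b)] every job found so far starts at or after $u$.
\end{itemize}
For (a), note that every location inspected in a round ends after the new position. Property (b) follows from the way $u$ is moved. Given the search so far, the jobs in the uninspected region form a Poisson process with the original intensity.

By (a), step 2 finds a job with probability $1-e^{-\alpha V}$ given $V$. This is at most $0.2835$, and its mean is
\[
p=1-(1-e^{-\alpha})/\alpha=3e^{-1/3}-2=0.14959\ldots
\]
By (b), any job that covers $\sigma$ lies in the uninspected region. So step 3 terminates with conditional probability at least $e^{-\nu}$, and it moves the position past $\sigma$ by at most $\alpha b(\sigma)$ in conditional mean. In particular, each round terminates with probability at least $pe^{-\nu}>0.107$.

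Let $Q$ be the total displacement in the round. Since $\Pr\{u-s>y\}=(1-X(u-y,u))_+$, we have $\E[u-s]=f(u)$. Using \eqref{eq:H}, the bound $H(\sigma)\le H(u)+\eta(u-s)$, and $\eta\le0.1$,
\begin{align}
\E[Q]&\le f(u)+\alpha\kappa\,\E\bigl[1\{\text{a job is found}\}\,H(\sigma)\bigr]\notag\\
&\le\kappa H(u)+\alpha\kappa\bigl(p+0.2835\,\eta\kappa\bigr)H(u)\le1.066\,H(u).\label{eq:step}
\end{align}
Put $c=9.97$ and $C=c/(1-c\eta)$, so that $1+C\eta=C/c$. Consider
\[
\Phi=(t-u)+C\,H(u)\,1\{\text{the search has not terminated}\}.
\]
Its conditional expected change in a round is at most
\[
(1+C\eta)\E[Q]-0.107\,C\,H(u)\le\frac Cc\,(1.066-0.107c)\,H(u)\le0 .
\]
Thus $\Phi$ is a nonnegative supermartingale. The search terminates almost surely, at the start $\sigma^\star$ of a clean job that ends by $t$. By Fatou's lemma, $\E[t-\sigma^\star]\le Cr(t)$. The arrivals are independent of the search, so \eqref{eq:clean} and \eqref{eq:H} give
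\[
\bar\Delta_i(t)\le\E[t-\sigma^\star]+\kappa\,\E[H(\sigma^\star)]
\le\frac{c+\kappa}{1-c\eta}\,r(t)\le\frac{11}{1-10\eta}\,r(t).\tag*{$\square$}
\]

\subsection{Composition of Delays}
For the time average we split the age into stages. All random objects below have a joint law that is invariant under a time shift by $T$. For a random map $\phi$ with $\phi(t)\le t$, define its \textit{lag}
\[
\cL(\phi)\triangleq\frac1T\int_0^T\E[t-\phi(t)]\,dt .
\]
The first lemma is a variant of the rising sun lemma of F.~Riesz.

\begin{lemma}[Cost of the Envelope]\label{lem:env}
Let $y\ge0$ be a shift-invariant random function with $y(u-v)\ge y(u)-v$ for all $u$ and all $v\ge0$. For $\eta>0$ and $h\ge0$,
\[
\E\bigl|\{y^{[\eta]}>h\}\cap[0,T)\bigr|\le(1+1/\eta)\,\E\bigl|\{y>h\}\cap[0,T)\bigr| ,
\]
where $|\cdot|$ is Lebesgue measure.
\end{lemma}
\begin{proof}
By monotone convergence, we may replace $y$ by $\min\{y,n\}$. Fix $\theta>0$. Let $\mathcal O$ be the union of the open intervals $(u-y(u)+h,\,u)$ over all $u\in[-n/\eta,\theta]$ with $y(u)>h$. Then $\mathcal O\subset\{y>h\}\cap[-n-n/\eta,\theta]$.

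If $t\in[0,\theta]$ and $y^{[\eta]}(t)>h$, then $0\le t-u<(y(u)-h)/\eta$ for one such $u$. The component $(u_0,u_1)$ of $\mathcal O$ that contains the interval of $u$ has length at least $y(u)-h$. Hence $t\in(u_0,\,u_1+(u_1-u_0)/\eta)$. These enlarged components have total length $(1+1/\eta)|\mathcal O|$. Take expectations, divide by $\theta$, and let $\theta\to\infty$.
\end{proof}

\begin{lemma}[Composition]\label{lem:comp}
If $\phi(t)\le t$, $\chi(t)\le t$ and $\chi$ is nondecreasing, then $\sqrt{\cL(\chi\circ\phi)}\le\sqrt{\cL(\chi)}+\sqrt{\cL(\phi)}$. No independence is required.
\end{lemma}
\begin{proof}
The function $y(u)=u-\chi(u)$ satisfies the hypothesis of Lemma~\ref{lem:env}, and
\[
t-\chi(\phi(t))=t-\phi(t)+y(\phi(t))\le(1+\eta)\bigl(t-\phi(t)\bigr)+y^{[\eta]}(t).
\]
Integrating Lemma~\ref{lem:env} over $h$ gives $\cL(\chi\circ\phi)\le(1+\eta)\cL(\phi)+(1+1/\eta)\cL(\chi)$. Now minimize over $\eta>0$.
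\end{proof}

\subsection{Rings and Blocking}
Let $Y(t)$ be the last class-$i$ ring strictly before $t$. Let $U(t)$ be the last such ring that no job of another class covers.

For a shift-invariant family of nonnegative terms attached to points of the line, write $\bS[\cdot]$ for $1/T$ times the expected sum of the terms attached to $[0,T)$. By shift invariance and Tonelli's theorem, this value does not change when terms are reattached by a rule that commutes with the shift. We may therefore regroup terms freely.

\begin{lemma}[Lag of the Clock]\label{lem:clock}
$\cL(Y)\le\coth(\alpha/2)\av f$.
\end{lemma}
\begin{proof}
Let $X^0(s,t)=\int_s^tx_i\ge X(s,t)$, and let $V$ be uniform on $(0,1)$. The level sets of $t\mapsto\lfloor V+\int_0^tx_i\rfloor$ form a shift-invariant partition of the line into intervals, with consecutive lengths $\tau_k$. For $s<t$, let $m(s,t)$ be the difference of the levels. It has mean $X^0(s,t)$ and vanishes with probability $(1-X^0(s,t))_+$. Integrating the latter identity gives $\bS[\tau_k^2/2]\le\av f$.

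Next, $\Pr\{Y(t)<s\}=e^{-\alpha X^0(s,t)}\le\E[e^{-\alpha m(s,t)}]$ by Jensen's inequality. Since $\bS[\tau_k\tau_{k-m}]\le\bS[\tau_k^2]$,
\[
\cL(Y)\le\bS[\tau_k^2/2]+\sum_{m\ge1}e^{-\alpha m}\,\bS[\tau_k\tau_{k-m}]
\le\Bigl(1+\frac2{e^\alpha-1}\Bigr)\av f .\qedhere
\]
\end{proof}

\begin{lemma}[Correlated Blocking]\label{lem:cover}
$\sqrt{\cL(U)}\le\sqrt{2e^\nu-1}\,\bigl(\sqrt{\cL(Y)}+\sqrt{\alpha\av{b-b_i}}\bigr)$.
\end{lemma}
\begin{proof}
In this proof, rings belong to class $i$ and jobs belong to the other classes. The two are independent, and we condition on the rings.

Starting at a ring $y$, move to the right as follows. If the current ring is uncovered, stop. Otherwise choose the covering job with the latest end, and move to the first later ring that it does not cover. Let $n^+(y)$ be the number of jobs chosen. No job that covers a previously visited ring covers the new one. Thus the new ring can be covered only from uninspected locations, which has conditional probability at most $1-e^{-\nu}$. It follows that
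\[
\E[n^+(y)]\le\sum_{k\ge1}(1-e^{-\nu})^k=e^\nu-1 .
\]
The same bound holds for the leftward count $n^-(y)$, which chooses earliest starts. In particular, uncovered rings extend to infinity in both directions.

Call an interval between consecutive rings a \textit{cell}, and an interval between consecutive uncovered rings a \textit{gap}. A job that covers some ring \textit{belongs} to the unique gap containing the rings it covers. Writing $\tau$, $G$ and $|\omega|$ for the lengths of cells, gaps and jobs,
\[
\cL(Y)=\bS[\tau^2/2],\qquad\cL(U)=\bS[G^2/2],\qquad\alpha\av{b-b_i}=\bS[|\omega|^2/2].
\]
For a gap, let $n$ be the least number of jobs that cover all its interior rings, and choose such a cover. Consider a cell of the gap, other than the first, that lies in no chosen job. Its left endpoint is the last ring covered by some chosen job, so there are at most $n$ such cells. The gap is therefore contained in the union of $n$ jobs and at most $n+1$ cells. By the Cauchy--Schwarz inequality,
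\begin{equation}\label{eq:gap}
G\le\Bigl((n+1)\sum_{\text{cells of the gap}}\tau^2\Bigr)^{1/2}+\Bigl(n\sum_{\text{jobs of the gap}}|\omega|^2\Bigr)^{1/2}.
\end{equation}

For a given cell $(y,y')$, the gap containing it has $n\le n^-(y)+n^+(y')$. Hence $\E[n+1]\le2e^\nu-1$.

For a given job $\omega$, let $y$ and $y'$ be the nearest rings on its left and right that it does not cover. Its gap has $n\le1+n^-(y)+n^+(y')$, and the two counts do not involve $\omega$. We use the Mecke formula \cite[Theorem 4.1]{last}: for a Poisson process $\Pi$ with intensity measure $\Lambda$ and measurable $F\ge0$,
\[
\E\sum_{\omega\in\Pi}F(\omega,\Pi\setminus\{\omega\})=\int\E[F(\omega,\Pi)]\,\Lambda(d\omega).
\]
It shows that the factor $n$ attached to jobs also has mean at most $2e^\nu-1$.

Now apply Minkowski's inequality to \eqref{eq:gap} under $\bS$, regroup the two sums by cells and by jobs, and average over the rings.
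\end{proof}

\subsection{The Time-Average Bound}
We prove Proposition~\ref{prop:ach}(ii). Let $B(t)$ be the minimum of $t$ and the starts of all class-$i$ jobs that end after $t$. This map is nondecreasing. Also $t-B(t)$ is at most the sum of $t-\sigma$ over the class-$i$ jobs covering $t$, so $\cL(B)\le\alpha\av{b_i}$. We claim that
\begin{equation}\label{eq:chain}
\Delta_i(t)\le t-(Z\circ B\circ U\circ B)(t)\qquad\text{for }t\ge0 .
\end{equation}
Let $u=U(B(t))$. The claim is trivial if $Z(B(u))\le0$, so assume otherwise. Since $u<B(t)$, every class-$i$ job that starts by $u$ ends by $t$. At the ring $u$, no other class is in service. If the server is free, the packet generated at $Z(u)$ is delivered by $t$, as in \eqref{eq:clean}. If not, a class-$i$ transmission covers $u$. It started no earlier than $B(u)$, so it carries a packet generated no earlier than $Z(B(u))$. This proves \eqref{eq:chain}.

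Apply Lemma~\ref{lem:comp} three times, and then Lemmas~\ref{lem:clock} and~\ref{lem:cover}:
\begin{align}
\sqrt{A_i^{\pi'}}&\le\sqrt{\av{z_i}}+2\sqrt{\alpha\av{b_i}}+\sqrt{2e^\nu-1}\Bigl(\sqrt{\coth(\alpha/2)\av f}+\sqrt{\alpha\av{b-b_i}}\Bigr)\notag\\
&\le\sqrt{\av{z_i}}+\sqrt{(2e^\nu-1)\coth(\alpha/2)\av f}+\sqrt{(2e^\nu+3)\,\alpha\av b}\label{eq:avg}\\
&\le\sqrt{\av{z_i}}+3.30\sqrt{\av f}+1.39\sqrt{\av b}.\notag
\end{align}
The second line uses the Cauchy--Schwarz inequality. The third uses $e^{\nu}<1.398$ and $\coth(1/6)<6.056$. By Lemma~\ref{lem:grid}, $A_i^{\pi'}\le5.69^2\cdot1.004\,\av{\ell_i}\le32.6\av{\ell_i}$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:level} and~\ref{cor:graph}}\label{app:cor}
\subsection{Time Above a Threshold}
Age grows at rate at most one, so $a_i^\pi(u-v)\ge a_i^\pi(u)-v$ for $v\ge0$. In particular, $a_i^\pi$ is finite everywhere or nowhere, and the second case is trivial. Theorem~\ref{thm:main}(i) with $\eta=1/20$ gives $a_i^{\pi'}\le22(a_i^\pi)^{[1/20]}$. Apply Lemma~\ref{lem:env} to the deterministic function $a_i^\pi$. \hfill$\square$

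\subsection{Conflict Graphs}
At most $d$ classes of $\mathcal N_i$ transmit at once, and class $i$ receives no delivery while one of these transmissions is in progress. The proof of Proposition~\ref{prop:conv} therefore applies with the following change. For each $i$, the sums over $j$ in \eqref{eq:load} and \eqref{eq:block} are restricted to $\mathcal N_i$ and divided by $d$.

Use the clock policy with $\alpha=1/(3d)$. When analyzing class $i$, keep only the jobs of classes in $\mathcal N_i$. Lemma~\ref{lem:grid} then holds with $\rho/d$ and $b/d$ in place of $\rho$ and $b$. So the bounds on $\alpha\rho$ and $\alpha b$ are unchanged, as are \eqref{eq:clean}, \eqref{eq:step} and \eqref{eq:chain}.

The probability $p=\E[1-e^{-\alpha V}]$ is concave in $\alpha$ and vanishes at $\alpha=0$. A round thus terminates with probability at least $0.107/d$, and taking $c=9.97d$ gives the trajectory bound. In \eqref{eq:avg}, use $\coth(1/(6d))\le d\coth(1/6)$ to obtain the factor $33d$. \hfill$\square$

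\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use the following result of Feige \cite[Proposition 2.1.2]{feige}. Consider formulas with $n$ variables in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\varepsilon\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon$ of the $5n/3$ clauses. Put $\zeta=\varepsilon/11$.

\subsection{Construction}
Create a class for each variable, a \textit{guard} class for each variable, and a class for each clause, so that $N=11n/3$. Let $\Gamma\ge10N$ be a constant multiple of $N$, to be chosen later. Put $T=2\Gamma$ and $R=105\Gamma$. Every arrival rate is $R$, and every size is $100\Gamma$ plus a unit exponential variable. A \textit{slot} is a time interval of length one. Each period has two windows, outside which all links are off.
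\begin{itemize}
\item In the \textit{sweep} $[0,N+1)$, all links have rate $R$.
\item The \textit{test} $[\Gamma,\Gamma+3N)$ has eleven consecutive slots for each variable. They form a five-slot block for its positive literal, one guard slot, and a five-slot block for its negative literal. The variable class has rate $R/5$ on both blocks, and the guard class has rate $R$ on the guard slot. Each occurrence of a literal in a clause is assigned its own slot in that literal's block. A clause class has rate $R$ on its three slots. All other rates in the test are zero.
\end{itemize}
Let $h(t)\in[0,\Gamma)$ be $t-3N$ modulo $\Gamma$.

\subsection{Satisfiable Formulas}
Fix a satisfying assignment and use the following timetable in every period. Start nothing in the first slot, and start class $i$ at time $i$. In the test, start each variable class at the beginning of the block of its false literal. Start each guard at the beginning of its slot, and each clause at the beginning of its slot for one true literal. Skip a start if the server is busy or the buffer is empty.

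Call a period \textit{good} if three conditions hold. Any transmission left over from earlier periods ends in the first slot. Every planned start is preceded within one time unit by an arrival of its class. Every planned transmission ends within its slot or block. Each of these slots and blocks has capacity $105\Gamma$. So, whatever the past, a period fails to be good with probability at most $(4N+1)e^{-5\Gamma}\le1/\Gamma$.

If the current and previous periods are good, then $\Delta_i(t)\le h(t)+3N+1$. If the last good period before the current one was $k$ periods ago, then $\Delta_i(t)\le(k+1)T$. The remaining cases therefore add at most
\[
2T/\Gamma+\sum_{k\ge2}(k+1)T\,\Gamma^{1-k}=O(1)
\]
to the long-run mean. Hence $a_i^\pi\le h+c_0N$ and $A_i^\pi\le\Gamma/2+c_0N$ for all $i$, where $c_0$ is an absolute integer constant.

\subsection{Formulas Far from Satisfiable}
Fix any policy, sample path and period. A class \textit{passes} if one of its transmissions starts at or after phase $N+1$ and ends by phase $\Gamma+3N$. Such a transmission obtains at least $100\Gamma$ units of capacity from the test.

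Call a variable \textit{decided} if its class and its guard both pass. The guard's transmission occupies part of the guard slot, so the variable's transmission meets only one of the two blocks. It occupies at least $100/21$ time units of that block, leaving at most $5/21$. Declare the literal of that block false, and assign undecided variables arbitrarily.

A passing clause occupies at least $20/21$ time units of its three slots, and so at least $20/63>5/21$ of one of them. That slot cannot lie in the false block of a decided variable. Thus a violated clause either fails to pass or contains an undecided variable. If $F$ classes fail to pass, at most $5F$ clauses are violated. It follows that $F\ge\varepsilon n/3=\zeta N$.

At phases in $[3N,\Gamma)$ and $[\Gamma+3N,2\Gamma)$, every class has age at least $h(t)$. In the second interval, a class that failed to pass has age at least $h(t)+\Gamma$. Hence, with $w_i=1/N$, every policy has
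\[
J_w(\pi)\ge\frac{(\Gamma-3N)^2+\zeta\Gamma(\Gamma-3N)}{2\Gamma}=(1+\zeta)\frac\Gamma2-O(N).
\]
Taking $\Gamma/N$ large enough proves part (i).

For part (ii), let $r(t)=c_0N+\max\{h(t),\Gamma-\eta h(t)\}$. This function is continuous, has descent rate at most $\eta$, and is met in the satisfiable case. At the phase $t^\star=\Gamma+3N+\Gamma/(1+\eta)<T$ it equals $c_0N+\Gamma/(1+\eta)$. In the other case, the average age over the classes at this phase is at least $\zeta\Gamma$ in every period. So some class has $a_i^\pi(t^\star)\ge\zeta\Gamma$. This exceeds $\zeta\eta\,r(t^\star)$ once $\Gamma>\eta(1+\eta)c_0N$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
By periodicity, \eqref{eq:load} and \eqref{eq:block} are linear constraints on the $NK$ distinct values of $\xi$. Their coefficients are finite because the sizes have finite variance. It remains to make \eqref{eq:access} finite.

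Let $\Xi_i=\sum_{k=0}^{K-1}\xi_{i,k}$. The inner sum in \eqref{eq:access} is at most $n\Xi_i$ when $l-m\le nK$. So $\ell_{i,l}\le D$ implies
\[
D\ge T\sum_{n\ge1}(1-n\Xi_i)_+\ge T\Bigl(\frac1{2\Xi_i}-\frac12\Bigr),
\]
where the last step is the trapezoid inequality for a convex function. We may therefore add the linear constraint $\Xi_i\ge T/(2D+T)$. Together with \eqref{eq:load}, it makes the inner sum at least $2-1=1$ whenever $l-m\ge\lceil2+4D/T\rceil K$. Those terms vanish and can be dropped. One auxiliary variable for each remaining positive part gives the stated size.

For part (i), a policy that meets the requirements yields a solution by Proposition~\ref{prop:conv}. Conversely, take a solution and $t\in I_l$. Since $r_i(t_l)\ge\ell_{i,l}\ge1/R$,
\[
r_i(t)\ge r_i(t_l)-\eta\delta\ge(1-\eta R\delta)\,r_i(t_l)\ge e^{-0.001}\ell_i(t).
\]
So Proposition~\ref{prop:ach}(i) applies.

For part (ii), note that $\bar\Delta_i^\pi(t)\le T/2+\frac1T\int_{t-T}^t\bar\Delta_i^\pi$ for $t\ge T$. Hence $a_i^\pi\le T/2+J_w(\pi)/w_i$, which is at most $D$ when $J_w(\pi)$ is close enough to $J^\star$. By Proposition~\ref{prop:conv}, the optimal value of the program is at most $e^{0.001}J^\star$. Proposition~\ref{prop:ach}(ii) completes the proof. \hfill$\square$

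\end{document}
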